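\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Hancart's Theorem\\ on the Value of Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent \citet{hancart2025} shows that commitment has no value when the principal has stable preferred strategies at an optimal mechanism. In his model, payoffs are continuous, concave in the mechanism and linear in the strategy, and constraints are closed, convex and upper hemicontinuous. I give a short, self-contained proof that replaces Kakutani's fixed-point theorem with the minimisation of a sum of squares. It requires the principal's preferred strategies at the optimum to form a bounded set. The original proof uses this implicitly, and an example shows that the result fails without it.
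\end{abstract}

\section{Introduction}

A principal who has announced an optimal mechanism would often like to change it once others have chosen how to respond. When she has no such temptation, the predictions of the model do not depend on her ability to commit. \citet{hancart2025} gives a sufficient condition for this in a framework that covers both mechanism design and communication games. The purpose of this note is to prove his result by elementary means.

I first recall the framework. The principal selects a mechanism $\alpha\in A$ together with a strategy $\sigma$ from a feasible set $C(\alpha)\subseteq\Sigma$, for instance the set of an agent's best-replies. She receives $v(\alpha,\sigma)$. The value of a mechanism and the optimal value under commitment are
\[
V(\alpha)=\max_{\sigma\in C(\alpha)}v(\alpha,\sigma)
\qquad\text{and}\qquad
V^*=\max_{\alpha\in A}V(\alpha).
\]
There is \textit{no value of commitment} if some feasible pair yields $V^*$ and the principal cannot gain by changing the mechanism while the strategy stays fixed. Hancart's condition, stable preferred strategies, asks that each mechanism near an optimum $\alpha^*$ admit a feasible strategy that would yield $V^*$ against $\alpha^*$.

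The idea of the proof is as follows. Suppose that the principal has a profitable deviation against each of her preferred strategies at $\alpha^*$. Since her payoff is concave in the mechanism and linear in the strategy, a suitable average of these deviations is profitable against all of those strategies at once. By stability, committing to a small step towards that average yields more than $V^*$, which is impossible.

The only earlier proof of the general result that I know of is Hancart's, which extends an argument he credits to \citet[Theorem 4]{bdl2023}. It applies Kakutani's theorem to an auxiliary game played near $\alpha^*$. The proof below needs a finite subcover and a first-order condition, and invokes no fixed-point, minimax or separation theorem. I also give a short derivation of the application to principal-agent problems with finitely many pure strategies and a value function that is continuous at the optimum.

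I make one hypothesis explicit: the preferred strategies at $\alpha^*$ must form a bounded set. Hancart's statement only asks that $\Sigma$ be closed and convex, but his proof uses the compactness of a set containing these strategies. An example shows that the result is false if no boundedness is assumed.

\section{Results}

The standing assumptions are those of \citet{hancart2025}. The sets $A,\Sigma\subseteq\reals^n$ are convex, $A$ is compact and $\Sigma$ is closed. The payoff $v$ is continuous, concave in its first argument and linear in its second. The maxima defining $V$ and $V^*$ are attained. The correspondence $C$ has non-empty, closed and convex values. It is upper hemicontinuous: an open subset of $\Sigma$ that contains $C(\alpha)$ also contains $C(\alpha')$ for all $\alpha'$ close enough to $\alpha$.

Fix a maximiser $\alpha^*$ of $V$. The principal's \textit{preferred strategies} at $\alpha^*$ are the elements of the non-empty, closed and convex set
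\[
K=\{\sigma\in C(\alpha^*): v(\alpha^*,\sigma)=V^*\}.
\]
She has \textit{stable preferred strategies} at $\alpha^*$ if, for every $\alpha\in A$ in some neighbourhood of $\alpha^*$,
\begin{equation}\label{eq:stable}
v(\alpha^*,\sigma)=V^*\quad\text{for some }\sigma\in C(\alpha).
\end{equation}

The next statement is Hancart's Proposition 1, with the added conclusion that the mechanism can be taken to be $\alpha^*$ itself. The boundedness of $K$ is automatic if $\Sigma$ is compact, or if one follows the common convention that upper hemicontinuous correspondences have compact values.

\begin{proposition}\label{prop:main}
Suppose that the principal has stable preferred strategies at a maximiser $\alpha^*$ of $V$ and that $K$ is bounded. Then there is $\sigma^*\in C(\alpha^*)$ such that
\[
V^*=v(\alpha^*,\sigma^*)\geq v(\alpha,\sigma^*)\quad\text{for all }\alpha\in A.
\]
In particular, there is no value of commitment.
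\end{proposition}

The ingredients of the proof are classical. Its first half proves a version of the fact that a strategy which is never a best-reply is strictly dominated \citep{pearce1984}. The sum of squared gains used there goes back to \citet{brown1950}, and the weights are those of regret matching \citep{hart2000}. The small step in the second half has counterparts at the end of Hancart's proof and in \citet{kamenica2024}.

\begin{proof}
Suppose not. Then for each $\sigma\in K$ there is $\alpha\in A$ with $v(\alpha,\sigma)>V^*$. As $K$ is compact and $v$ is continuous, finitely many mechanisms $\alpha_1,\dots,\alpha_m$ suffice: at each $\sigma\in K$, one of the gains $g_i(\sigma)=v(\alpha_i,\sigma)-V^*$ is positive.

Write $x_+=\max\{x,0\}$. Let $\tau$ minimise $\sum_i (g_i(\sigma)_+)^2$ over $\sigma\in K$ and set $w_i=g_i(\tau)_+$. These weights are not all zero. The derivative of $(x_+)^2$ is $2x_+$ and each $g_i$ is affine, so the first-order condition along the segment from $\tau$ to any $\sigma\in K$ gives
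\[
\sum_i w_i\,g_i(\sigma)\;\geq\;\sum_i w_i\,g_i(\tau)\;=\;\sum_i w_i^2\;>\;0.
\]
By concavity, the mechanism $\beta=\sum_i w_i\alpha_i/\sum_i w_i$ therefore satisfies $v(\beta,\sigma)>V^*$ for all $\sigma\in K$.

This says that $C(\alpha^*)$ is contained in the open subset of $\Sigma$
\[
U=\{\sigma\in\Sigma: v(\alpha^*,\sigma)\neq V^*\ \text{ or }\ v(\beta,\sigma)>V^*\}.
\]
Let $\alpha'=(1-t)\alpha^*+t\beta$. For small $t>0$, upper hemicontinuity gives $C(\alpha')\subseteq U$, and \eqref{eq:stable} gives $\sigma\in C(\alpha')$ with $v(\alpha^*,\sigma)=V^*$. Since $\sigma\in U$, we have $v(\beta,\sigma)>V^*$. By concavity,
\[
V(\alpha')\geq v(\alpha',\sigma)\geq(1-t)V^*+t\,v(\beta,\sigma)>V^*,
\]
which contradicts the definition of $V^*$.
\end{proof}

For comparison, the original proof restricts the principal to a ball around $\alpha^*$ and collects in a set $\Sigma^*$ all the strategies that satisfy \eqref{eq:stable} somewhere in that ball. It checks Kakutani's hypotheses for the restricted game, and then shows that the fixed point yields $V^*$ and survives deviations outside the ball. That proof takes $\Sigma^*$ to be compact, and $K\subseteq\Sigma^*$, so Proposition \ref{prop:main} covers every case that it covers.\footnote{This remains so if upper hemicontinuity is read as the closed graph property. The proof above uses upper hemicontinuity only to show that the strategy supplied by \eqref{eq:stable} lies in $U$ for small $t$. If this failed along a sequence $t\to0$, compactness of $\Sigma^*$ and the closed graph would give a limit point in $C(\alpha^*)\setminus U$, which is empty.}

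The short proof also shows which assumptions matter. It uses the convexity of $K$, but not that of the other feasible sets, and it does not use the compactness of $A$. It applies unchanged to a local maximiser $\alpha^*$ of $V$ if $V^*$ is replaced by $V(\alpha^*)$ throughout.

\section{Principal-agent problems}

In a \textit{principal-agent problem}, $\Sigma$ is a finite product of finite-dimensional simplices, whose vertices are the agent's pure strategies. The agent has a continuous payoff $u(\alpha,\sigma)$ that is linear in $\sigma$, and $C(\alpha)=\argmax_{\sigma\in\Sigma}u(\alpha,\sigma)$. The assumptions on $A$ and $v$ are maintained. Each $C(\alpha)$ is a non-empty face of $\Sigma$. Since $\Sigma$ is compact and $C$ has a closed graph, $C$ is upper hemicontinuous and $K$ is bounded.

The following is Hancart's Proposition 2, combined with Proposition \ref{prop:main}. Like his proof, mine rests on there being finitely many pure strategies.

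\begin{proposition}\label{prop:cont}
In a principal-agent problem, let $V$ be continuous at a maximiser $\alpha^*$. Then the principal has stable preferred strategies at $\alpha^*$, and $\alpha^*$ is part of a Nash equilibrium of the simultaneous-move game in which she obtains $V^*$.
\end{proposition}

\begin{proof}
Since $C(\alpha)$ is a face of $\Sigma$ and $v(\alpha,\cdot)$ is linear, there is a pure strategy $s_\alpha\in C(\alpha)$ with $v(\alpha,s_\alpha)=V(\alpha)$. If a pure strategy $s$ has $v(\alpha^*,s)\neq V(\alpha^*)$, then by continuity $v(\alpha,s)\neq V(\alpha)$, and hence $s_\alpha\neq s$, for all $\alpha$ near $\alpha^*$. There are finitely many such $s$, so $v(\alpha^*,s_\alpha)=V^*$ for all $\alpha$ near $\alpha^*$. This is \eqref{eq:stable}. Proposition \ref{prop:main} then provides the equilibrium $(\alpha^*,\sigma^*)$.
\end{proof}

As Hancart discusses, \citet{lipnowski2020} had linked continuity of the value function to the absence of a value of commitment in finite sender-receiver games, while \citet{bdl2023} consider \textit{aligned} games, where every best-reply to $\alpha^*$ gives the principal $V^*$. In the aligned case, \eqref{eq:stable} can be checked directly. A pure strategy that is not a best-reply to $\alpha^*$ is not a best-reply to nearby mechanisms either. Thus, for $\alpha$ near $\alpha^*$, every pure strategy in $C(\alpha)$ belongs to $C(\alpha^*)=K$.

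I close with two examples in the general model. The first shows that boundedness cannot be dropped from Proposition \ref{prop:main}, even if the conclusion is allowed to hold at another optimal mechanism.

\begin{example}
Let $A=[0,1]\times\{0\}$ and $\Sigma=\{1\}\times[0,\infty)$, with typical elements $\alpha=(a,0)$ and $\sigma=(1,s)$. Let
\[
v(\alpha,\sigma)=a\sigma_1-a^2\sigma_2=a-a^2s,
\qquad
C(\alpha)=\begin{cases}\Sigma&\text{if }a=0,\\ \{(1,1/a)\}&\text{if }a>0.\end{cases}
\]
The payoff is continuous, concave in $\alpha$ and linear in $\sigma$. The correspondence has non-empty convex values and a closed graph. It is upper hemicontinuous at $a=0$ because its value there is all of $\Sigma$, and elsewhere because it is a continuous function.

Every feasible pair yields $0$, so $V^*=0$. Every strategy yields $0$ against $a=0$, so the principal has stable preferred strategies there. Yet against any $s\geq0$, the deviation $a=1/(1+s)$ yields $1/(1+s)^2>0$. The principal therefore best-replies at no feasible pair.
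\end{example}

The first half of the proof of Proposition \ref{prop:main} is a duality argument, and linear programming duality was already used by \citet{glazer2004} to show that optimal persuasion rules are credible. The second example explains why such a step is to be expected: the proposition contains von Neumann's minimax theorem.

\begin{example}
Let $\Sigma$ be the probability simplex in $\reals^n$ and let $M$ be an $n\times n$ matrix. Subtract a constant from its entries so that $\max_{x\in\Sigma}\min_{\sigma\in\Sigma}x^\top M\sigma=0$. Take
\[
A=\Big\{\alpha\in\reals^n_+:\sum_i\alpha_i\leq1\Big\},\quad
v(\alpha,\sigma)=\alpha^\top M\sigma,\quad
C(\alpha)=\{\sigma\in\Sigma:v(\alpha,\sigma)\leq0\}.
\]
Each $\alpha\in A$ is a non-negative multiple of a point of $\Sigma$, so $C(\alpha)$ is non-empty. The correspondence has convex values and a closed graph, and $\Sigma$ is compact, so the standing assumptions hold. We have $V\leq0$ and $v(0,\cdot)=0$. Hence $\alpha^*=0$ is optimal and the principal has stable preferred strategies there. Proposition \ref{prop:main} gives $\sigma^*\in\Sigma$ with $x^\top M\sigma^*\leq0$ for all $x\in\Sigma$. Thus $\min_\sigma\max_x x^\top M\sigma\leq\max_x\min_\sigma x^\top M\sigma$, which is the non-trivial half of the minimax theorem.
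\end{example}

\begin{thebibliography}{9}

\bibitem[Ben-Porath et~al.(2023)]{bdl2023}
Ben-Porath, E., Dekel, E. and Lipman, B.~L. (2023), `Mechanism design for acquisition of/stochastic evidence', working paper. A later version appears in \textit{Theoretical Economics} \textbf{21} (2026), 99--131.

\bibitem[Brown and von Neumann(1950)]{brown1950}
Brown, G.~W. and von Neumann, J. (1950), `Solutions of games by differential equations', in \textit{Contributions to the Theory of Games}, Annals of Mathematics Studies 24, Princeton University Press, pp.~73--79.

\bibitem[Glazer and Rubinstein(2004)]{glazer2004}
Glazer, J. and Rubinstein, A. (2004), `On optimal rules of persuasion', \textit{Econometrica} \textbf{72}(6), 1715--1736.

\bibitem[Hancart(2025)]{hancart2025}
Hancart, N. (2025), `The (no) value of commitment', arXiv:2510.07994.

\bibitem[Hart and Mas-Colell(2000)]{hart2000}
Hart, S. and Mas-Colell, A. (2000), `A simple adaptive procedure leading to correlated equilibrium', \textit{Econometrica} \textbf{68}(5), 1127--1150.

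\bibitem[Kamenica and Lin(2024)]{kamenica2024}
Kamenica, E. and Lin, X. (2024), `Commitment and randomization in communication', arXiv:2410.17503.

\bibitem[Lipnowski(2020)]{lipnowski2020}
Lipnowski, E. (2020), `Equivalence of cheap talk and Bayesian persuasion in a finite continuous model', working paper.

\bibitem[Pearce(1984)]{pearce1984}
Pearce, D.~G. (1984), `Rationalizable strategic behavior and the problem of perfection', \textit{Econometrica} \textbf{52}(4), 1029--1050.

\end{thebibliography}

\end{document}
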